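# Beyond adjunctions: Kan extensions and functorial reductions between promise CSPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the categorical form given by Hadek, Jakl, and Opršal, the fundamental theorem on promise constraint satisfaction problems (PCSPs) says that a left adjoint functor reduces one finite-template PCSP to another exactly when there is a natural transformation between two right Kan extensions. We study reductions given by functors that need not be adjoints.

Assume P ≠ NP, and let the source problem be an NP-complete finite-template CSP or, more generally, a PCSP whose polymorphisms are equivalent to a minion of bounded essential arity. We show that the same natural transformation exists as soon as some polynomial-time functor of output size $O(n^c)$, with $c<2$, is a reduction. For any integer $k\ge1$, reductions with $c<k+1$ are characterised by the $k$-th level of the Kan extension, a construction of Barto, Hadek, and Zhuk. For AC⁰-computable functors between the satisfiability versions of the problems, the characterisation holds for all finite templates and needs no complexity assumption.

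## 1 Introduction

Which reductions between constraint satisfaction problems are visible in their polymorphisms? For gadget reductions this was settled by Barto, Bulín, Krokhin, and Opršal [BBKO21], who built on [BJK05, BOP18]. Hadek, Jakl, and Opršal [HJO26] put the answer in categorical terms. A *template* is a pair of functors $A,B\colon\mathcal S\to\mathsf{Fin}$ on a finite category such that $A\to B$. Its polymorphisms form the right Kan extension $\operatorname{Ran}_AB$, and gadget reductions are left adjoint functors. By [HJO26, Theorem 5.1], a left adjoint reduces $\mathrm{PCSP}_{hom}(A,B)$ to $\mathrm{PCSP}_{hom}(A',B')$ if and only if
$$\operatorname{Ran}_{A'}B'\to\operatorname{Ran}_AB .$$

Many hardness results for promise problems need more than left adjoints, and stronger reductions were introduced in [KOWZ23, BK22, DO24]. Some of them have been characterised. Dalmau and Opršal [DO24], building on a note of Wrochna, treat the arc-consistency reduction. Barto, Hadek, and Zhuk [BHZ26] treat $k$-consistency reductions, and Nakajima, Verwimp, and Živný [NVŽ26] treat a reduction based on the singleton affine relaxation. Each of these results starts from a prescribed construction or logic. An analogue of Theorem 5.1 for a semantically defined class, the adjoints between homomorphism preorders, is asked for in [HJO26, Section 7].

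**Our contributions.** We drop adjointness and keep functoriality. Nothing is assumed about how the functor is defined.

**Definition 1.1.** A *functorial reduction* is a functor $L$ between categories of instances that preserves Yes instances and No instances. It has *size* $O(n^c)$ if $L(X)$ has $O(n^c)$ elements whenever $X$ has $n\ge1$ elements. When we call $L$ efficiently computable, we mean on both objects and morphisms.

Gadget reductions and the Datalog reductions of [DO24] are polynomial-time functorial reductions. Two functors are *equivalent* if there are natural transformations in both directions. We write $\operatorname{lvl}_kM$ for the $k$-th level of a functor $M$, following [BHZ26] (Definition 3.1). The first level changes nothing: $\operatorname{lvl}_1M\to\operatorname{Ran}_AB$ if and only if $M\to\operatorname{Ran}_AB$.

**Theorem 1.2.** *Assume* P ≠ NP. *Let $(A,B)$ and $(A',B')$ be templates, where $\operatorname{Ran}_AB$ is equivalent to a functor $\mathsf{Fin}\to\mathsf{Fin}$ of bounded essential arity. For every integer $k\ge1$, the following are equivalent:*

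1. *there is a polynomial-time functorial reduction from $\mathrm{PCSP}_{hom}(A,B)$ to $\mathrm{PCSP}_{hom}(A',B')$ of size $O(n^c)$ for some real $c<k+1$;*
2. *there is a log-space functorial reduction of size $O(n^k)$;*
3. *there is a natural transformation $\operatorname{lvl}_k(\operatorname{Ran}_{A'}B')\to\operatorname{Ran}_AB$.*

*In particular, a reduction as in (1) with $c<2$ exists if and only if a gadget reduction exists.*

The hypothesis on the source covers every NP-complete finite-template CSP, because its Kan extension is then equivalent to $\mathrm{id}$ [HJO26, Theorem 1.3]. The target is arbitrary. The implication (3)⇒(2) is essentially contained in [BHZ26]. Our contribution is (1)⇒(3).

Both assumptions disappear for weaker functors. Here we use the satisfiability version $\mathrm{PCSP}_{sat}$, whose instances may contain equality constraints.

**Theorem 1.3.** *Let $(A,B)$ and $(A',B')$ be any templates and let $k\ge1$. There is an* AC⁰*-computable functorial reduction from $\mathrm{PCSP}_{sat}(A,B)$ to $\mathrm{PCSP}_{sat}(A',B')$ of size $O(n^c)$ for some $c<k+1$ if and only if $\operatorname{lvl}_k(\operatorname{Ran}_{A'}B')\to\operatorname{Ran}_AB$. In that case one can take $c=k$.*

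Theorem 1.2 follows from an unconditional statement about all templates, Theorem 6.2. That statement also classifies log-space functorial reductions from Horn-SAT and from linear equations modulo a prime, provided that these problems are not in log-space. As an application we show, assuming P ≠ NP, that polynomial-time functorial reductions from an NP-complete CSP to $(2+1/g)$-SAT need exponent $\Omega(\log g)$.

### 1.1 Our approach

The proof has two steps. First, we duplicate the variables of an instance. Functoriality and the size bound then show that each element of the output depends on at most $k$ small pieces of the input. This adapts the classical notion of support for set functors (see [Trn69]).

This is not yet enough, because the *presence* of an output element can depend on the entire input. The functor might, for instance, solve the problem outright. In the second step we therefore route every constraint through a *switch*, which enforces the constraint only when an auxiliary instance $\varphi$ is unsolvable. If $\varphi$ is solvable, the switches retract, and this forces a locality property that can be tested efficiently. Either the test solves the auxiliary problem, or locality also holds for some unsolvable $\varphi$, and we obtain the natural transformation. Hiding a hard question inside the input in this way is reminiscent of the proof of Rice's theorem.

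### 1.2 Organisation of the paper

Section 2 fixes notation, and Section 3 treats levels and the reductions they provide. Sections 4 and 5 carry out the two steps above. Section 6 derives the main theorems and their consequences.

## 2 Preliminaries

An unlabelled arrow asserts the existence of a morphism. The categories $\mathcal S$ and $\mathcal T$ are finite, $(A,B)$ is a template on $\mathcal S$, and $(A',B')$ is a template on $\mathcal T$. Throughout, $M'=\operatorname{Ran}_{A'}B'$.

### 2.1 Instances

The problem $\mathrm{PCSP}_{hom}(A,B)$ takes $X\in[\mathcal S,\mathsf{Fin}]$ and asks to distinguish $X\to A$ from $X\not\to B$.

An *instance over* a category is a finite directed multigraph whose vertices (*variables*) are labelled by objects (*sorts*) and whose edges (*constraints*) are labelled by matching morphisms. With label-preserving graph morphisms, instances over $\mathcal S$ form a category $\mathrm{Inst}(\mathcal S)$. We use graphs where [HJO26] uses finite categories, as composition is irrelevant to solutions.

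A *label cover* is an instance over $\mathsf{Fin}$. We write $N_v$ for the set labelling a variable $v$. A *solution* picks an element of each $N_v$ compatibly with all constraints. Applying a functor $A$ to the labels of $D$ gives an instance $AD$, whose solutions are the *$A$-solutions* of $D$. The problem $\mathrm{PCSP}_{sat}(A,B)$ asks to distinguish instances with an $A$-solution from instances with no $B$-solution.

**Remark 2.1.** The second problem is a special case of the first. Indeed, $\mathrm{Inst}(\mathcal S)$ is the category of copresheaves with one sort for each object and each morphism $f$ of $\mathcal S$, and with source and target maps out of the sort $f$. Extend $A$ by $A(f):=A(\operatorname{dom}f)$, with the identity as source map and the action of $f$ as target map, and extend $B$ likewise. Homomorphisms to these extensions are solutions, and the polymorphisms do not change.

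### 2.2 Kan extensions

We use three facts from [HJO26, Sections 3 and 4].

**(F1)** The Grothendieck construction $\operatorname{gr}\colon[\mathcal S,\mathsf{Fin}]\to\mathrm{Inst}(\mathcal S)$ has a variable for each element $x$ of $X$, and a constraint $x\to X(f)(x)$ for each applicable $f$. The $B$-solutions of $\operatorname{gr}X$ are the morphisms $X\to B$.

**(F2)** We have $\operatorname{Ran}_AB(N)=\hom(A^N,B)$, and a map $f$ acts by $m\mapsto(a\mapsto m(a\circ f))$. For $P\colon\mathsf{Fin}\to\mathsf{Fin}$, we have $P\to\operatorname{Ran}_AB$ if and only if $PA\to B$. In particular, $\mathrm{id}\to\operatorname{Ran}_AB$ and $(\operatorname{Ran}_AB)A\to B$.

**(F3)** For a label cover $E$, let $\Theta_A(E)$ be the quotient of $\coprod_vA^{N_v}$ that identifies $(v,a)$ with $(u,a\circ f)$ for each constraint $f\colon u\to v$. If $E$ is solvable, then $\Theta_A(E)\to A$. Morphisms $\Theta_A(E)\to B$ correspond to $\operatorname{Ran}_AB$-solutions of $E$. On label covers with sets of bounded size, $\Theta_A$ is a functor of linear size, computable in log-space by [Rei08].

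### 2.3 Computing with functors

Elements are numbers from an interval $[n]$. Copresheaves and morphisms are encoded by bit tables of their sorts and of the graphs of their maps. A functor $L$ is *computable* in a complexity class if $X\mapsto L(X)$ and $h\mapsto L(h)$ are, where $L(h)$ refers to the computed encodings of its domain and codomain. The class AC⁰ may be non-uniform.

**Example 2.2.** Let $Z$ be a No instance of the target. Put $L(X)=\emptyset$ if $X\to A$, and $L(X)=Z$ otherwise. This is a functorial reduction of bounded size.

Take Horn-SAT as the target. It has a commutative binary polymorphism, whereas $K_2$ and $K_3$ have none, so its Kan extension maps to neither of theirs. With $A=B=K_3$, the example shows that Theorem 1.2 needs P ≠ NP. With $A=B=K_2$, it shows that AC⁰ cannot be replaced by log-space in Theorem 1.3.

## 3 Levels provide reductions

The following are minor variants of the saturated power and the level construction of [BHZ26]. We include proofs of the properties we need.

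**Definition 3.1.** The *$k$-th power* $E^{(k)}$ of a label cover $E$ has a variable for each tuple $\bar v=(v_1,\dots,v_r)$ of variables of $E$, where $1\le r\le k$. Its set is $N_{\bar v}=\prod_iN_{v_i}$. There are two kinds of constraints:

- the reindexing map $\bar v\to\bar v\circ\alpha$, for each $\alpha\colon[r']\to[r]$ with $1\le r'\le k$;
- the map $f\times\mathrm{id}\colon(u,\bar w)\to(v,\bar w)$, for each constraint $f\colon u\to v$ and each possibly empty tuple $\bar w$ of length less than $k$.

Let $M\colon\mathsf{Fin}\to\mathsf{Fin}$, let $I$ be a label cover without constraints, and let $\mu$ be an $M$-solution of $I^{(k)}$. For $i\in I$ and $f\colon N_i\to N$, the *row* $[i,f]$ is the family
$$\big(M(f\times\mathrm{id})(\mu_{i,\bar w})\big)_{|\bar w|<k}\in\prod_{\bar w}M(N\times N_{\bar w}).$$
Let $P_\mu(N)$ be the set of these rows. Acting entrywise makes $P_\mu$ a functor $\mathsf{Fin}\to\mathsf{Fin}$. The *$k$-th level* $\operatorname{lvl}_kM\colon\mathsf{Fin}\to\mathsf{Set}$ is the coproduct of the $P_\mu$ over all pairs $(I,\mu)$ up to isomorphism.

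**Lemma 3.2.** *If $E^{(k)}$ has an $M$-solution, then $E$ has a $\operatorname{lvl}_kM$-solution. Moreover, the following are equivalent:*

1. *$\operatorname{lvl}_kM\to\operatorname{Ran}_AB$;*
2. *every $D\in\mathrm{Inst}(\mathcal S)$ such that $(AD)^{(k)}$ has an $M$-solution has a $B$-solution.*

*For $k=1$, both are equivalent to $M\to\operatorname{Ran}_AB$.*

*Proof.* Let $\mu$ be an $M$-solution of $E^{(k)}$. The constraints of the second kind say that $[u,f]=[v,\mathrm{id}]$ for every $f\colon u\to v$. Hence $v\mapsto[v,\mathrm{id}]$ is a $P_\mu$-solution of $E$. With (F2), this also gives (1)⇒(2).

Assume (2), fix $(I,\mu)$, and let $D=\operatorname{gr}(P_\mu A)$. The variables of $D$ are rows. To a tuple $([i_1,f_1],\dots,[i_r,f_r])$ assign
$$M(f_1\times\dots\times f_r)(\mu_{i_1,\dots,i_r}).$$
This value does not depend on how any one row is represented: permute that row to the front and use the definition of rows. The assignment satisfies the reindexing constraints because $\mu$ does. It satisfies the other constraints because a morphism $h$ of $\mathcal S$ sends $[i,f]$ to $[i,A(h)\circ f]$. By (2) and (F1), $P_\mu A\to B$. So $P_\mu\to\operatorname{Ran}_AB$ for every $\mu$, which proves (1).

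For $k=1$, each $P_\mu$ is a subfunctor of $M$, so $\operatorname{lvl}_1M\to M$. Conversely, (2) applied to $\operatorname{gr}(MA)$ gives $MA\to B$. ∎

**Proposition 3.3.** *If $\operatorname{lvl}_kM'\to\operatorname{Ran}_AB$, then there is a functorial reduction of size $O(n^k)$. It is computable in log-space for the homomorphism versions, and in* AC⁰ *for the satisfiability versions.*

*Proof.* Use $X\mapsto\Theta_{A'}\big((A\operatorname{gr}X)^{(k)}\big)$. Powers of solvable label covers are solvable, so Yes instances are preserved. If the output maps to $B'$, then $X\to B$ by (F3) and Lemma 3.2.

For the satisfiability versions, send $D$ to $\operatorname{gr}\coprod_{\bar v}A'^{N_{\bar v}}$, where $\bar v$ ranges over the variables of $(AD)^{(k)}$, and add an identity constraint for each identification in (F3). The solutions are as before, and no quotient has to be computed. ∎

### 3.1 Subdivisions

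For the converse we need a different description of solutions of the power. Given $D$, let $\Gamma$ be its *$k$-subdivision*, in which each constraint $e\colon u\to v$ is replaced by a directed path. The path consists of $2k$ identity constraints, a *middle* constraint with the label of $e$, and $2k$ more identity constraints.

A set $U$ of variables of $\Gamma$ is *small* if it contains no $k+1$ pairwise non-adjacent variables. Let $\mathrm{Sol}(U)$ be the set of $A$-solutions of the subinstance induced by $U$.

**Lemma 3.4.** *Let $D$ be connected, and suppose that $(AD)^{(k)}$ has an $M$-solution $\mu$. Then there are elements $m_U\in M(\mathrm{Sol}(U))$, one for each small $U$, such that restriction sends $m_U$ to $m_{U'}$ whenever $U'\subseteq U$.*

*Proof.* On the path replacing $e\colon u\to v$, say that $u$ *owns* the variables before the middle constraint and $v$ owns those after it. Each variable of $D$ owns itself.

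Let $C$ be a connected component of a small set. If $C$ contains no middle constraint, then its variables have a common owner $o(C)$, and $\mathrm{Sol}(C)\cong N_{o(C)}$.

Suppose that $C$ contains the middle constraint of $e\colon u\to v$. Each half of the path has $2k+1$ variables and so is not small. Hence $C$ is a subpath of the interior of this path. Putting $o(C)=u$, we again have $\mathrm{Sol}(C)\cong N_{o(C)}$.

A non-empty small $U$ has components $C_1,\dots,C_r$ with $r\le k$. Thus $\mathrm{Sol}(U)\cong\prod_iN_{o(C_i)}$, and we set $m_U=\mu_{o(C_1),\dots,o(C_r)}$.

If $\emptyset\ne U'\subseteq U$, then each component $C'$ of $U'$ lies in a component $C$ of $U$. The restriction $\mathrm{Sol}(C)\to\mathrm{Sol}(C')$ is the identity, or the map of $e$ if $C$ contains the middle constraint of $e$ and $C'$ lies after it. So $\mathrm{Sol}(U)\to\mathrm{Sol}(U')$ is a composite of constraints of $(AD)^{(k)}$, and it sends $m_U$ to $m_{U'}$.

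Finally, $\mathrm{Sol}(\emptyset)$ is a singleton. Since $D$ is connected, all $\mu_{\bar v}$ have the same image in $M(\mathrm{Sol}(\emptyset))$. Let $m_\emptyset$ be this image. ∎

## 4 Small functors have small supports

Fix a $k$-subdivision $\Gamma$. Let $F$ be a functor with values in $[\mathcal T,\mathsf{Fin}]$, defined on the instances that use only sorts of $\Gamma$.

For a family $R=(R_w)$ of non-empty finite sets indexed by the variables of $\Gamma$, the *blow-up* $\Gamma\cdot R$ has variables $(w,a)$ with $a\in R_w$. For each constraint $e\colon w\to w'$ and all $a\in R_w$, $a'\in R_{w'}$, it has a constraint
$$(e,a,a')\colon(w,a)\to(w',a')$$
with the label of $e$. Each $r\in\prod_wR_w$ gives an embedding $\sigma_r\colon\Gamma\to\Gamma\cdot R$. For an element $\xi$ of $F(\Gamma)$, write
$$\xi(r)=F(\sigma_r)(\xi)\in F(\Gamma\cdot R).$$

Let $R^w$ be the family with two elements at $w$ and one element elsewhere. The *support* $\operatorname{supp}\xi$ consists of those $w$ for which the two tuples of $R^w$ give different values $\xi(r)$.

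**Lemma 4.1.** *Suppose that $F$ has size $O(n^c)$ with $c<k+1$, and let $\xi$ be an element of $F(\Gamma)$.*

1. *For every $R$, we have $\xi(r)=\xi(r')$ if and only if $r$ and $r'$ agree on $\operatorname{supp}\xi$.*
2. *If $h$ is a morphism of $\mathcal T$ that applies to $\xi$, then $\operatorname{supp}(h\xi)\subseteq\operatorname{supp}\xi$.*
3. *The set $\operatorname{supp}\xi$ is small.*

*Proof.* A family of maps $\tau_w\colon R_w\to R'_w$ induces a morphism $\Gamma\cdot R\to\Gamma\cdot R'$, whose image under $F$ sends $\xi(r)$ to $\xi(\tau r)$.

If $r$ and $r'$ differ only at some $w\notin\operatorname{supp}\xi$, then they are images of the two tuples of $R^w$, so $\xi(r)=\xi(r')$. Changing one coordinate at a time gives one direction of (1). If $r_w\ne r'_w$ for some $w\in\operatorname{supp}\xi$, then some $\tau$ sends $r$ and $r'$ to the two tuples of $R^w$, so $\xi(r)\ne\xi(r')$.

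Item (2) follows from $(h\xi)(r)=h(\xi(r))$.

For (3), suppose that the support contains $k+1$ pairwise non-adjacent variables. Let $R$ have $m$ elements at each of them and one element elsewhere. As $\Gamma$ has no loops, $\Gamma\cdot R$ has $O(m)$ variables and constraints. By (1), $F(\Gamma\cdot R)$ has at least $m^{k+1}$ elements. This contradicts the size bound for large $m$. ∎

## 5 Switches

A *wire* of sort $s$ is an instance over $\mathcal S$ with two distinct distinguished variables $x,y$ of sort $s$, its *terminals*.

- It is *open* if every pair in $A(s)^2$ is the value of $(x,y)$ in some $A$-solution.
- It is *closed* if every pair $(a,a)$ with $a\in A(s)$ is such a value, and $x=y$ in every $B$-solution.

**Definition 5.1.** Let $\Pi$ be a promise problem. A *switch* of sort $s$ for $\Pi$ consists of an open wire $W_s^0$ and an AC⁰-computable map from inputs $\varphi$ of $\Pi$ to wires $W_s^\varphi\supseteq W_s^0$ with the same terminals, such that:

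- if $\varphi$ is a Yes instance, then $W_s^\varphi$ retracts onto $W_s^0$;
- if $\varphi$ is a No instance, then $W_s^\varphi$ is closed.

**Proposition 5.2.** *Let $L$ be a functorial reduction from $\mathrm{PCSP}_{sat}(A,B)$ to $\mathrm{PCSP}_{hom}(A',B')$ of size $O(n^c)$, where $c<k+1$. Suppose that $D$ has no $B$-solution, that $(AD)^{(k)}$ has an $M'$-solution, and that each sort of $D$ has a switch for $\Pi$. Then $\Pi$ is decidable in* AC⁰ *with a fixed number of non-adaptive evaluations of $L$.*

The rest of this section proves the proposition. By passing to a component with no $B$-solution, we may assume that $D$ is connected.

All sets of $AD$ are non-empty. Otherwise $M'(\emptyset)\ne\emptyset$, so the terminal copresheaf maps to $B'$, and then so does $L(D)$. This is impossible, since $D$ is a No instance.

Let $\Gamma$ be the $k$-subdivision of $D$, and write $N_w$ for the sets of $A\Gamma$.

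### 5.1 The test

Fix an input $\varphi$. For an instance $G$ using only sorts of $\Gamma$, define $G^\varphi$ by replacing each constraint $w\to w'$, labelled $f\colon s\to s'$, as follows. Take a fresh copy of $W_{s'}^\varphi$, identify its terminal $y$ with $w'$, and add a constraint $w\to x$ labelled $f$.

This construction is a functor of linear size. Hence Lemma 4.1 applies to $F(G)=L(G^\varphi)$. The constant in the size bound depends on $\varphi$, which does not affect that lemma.

Put $R_w=N_w\times\{1,2\}$, and call the first coordinate the *colour*. A constraint $(e,a,a')$ of $\Gamma\cdot R$ is *bad* if the colours of $a$ and $a'$ violate $e$. Let $Z=(\Gamma\cdot R)^\varphi$. Let $j\colon Y\hookrightarrow Z$ be the subinstance obtained by shrinking the wire of every bad constraint from $W^\varphi$ to $W^0$. Consider the following condition on $\varphi$.

> **(∗)** The map $L(j)$ is injective. Its image contains $\xi(r)$ for every element $\xi$ of $F(\Gamma)$ and every $r\in\prod_wR_w$ whose colours satisfy all constraints with both ends in $\operatorname{supp}\xi$.

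This is a first-order statement about the values of $L$ on $j$, on the morphisms $\sigma_r^\varphi$ for the families $R$ and $R^w$, and on their domains and codomains. The number of these morphisms depends only on $D$, $A$ and $k$, and each is AC⁰-computable from $\varphi$. It remains to show that (∗) decides $\Pi$.

### 5.2 Correctness of the test

**Lemma 5.3.** *If $\varphi$ is a Yes instance, then (∗) holds.*

*Proof.* For a bad constraint $b$, let $\rho_b\colon Z\to Z$ retract the wire of $b$ onto $W^0$ and fix everything else. The composite of all $\rho_b$ is a retraction of $Z$ onto $Y$. Hence $L(j)$ is injective, and its image contains every element fixed by all $L(\rho_b)$.

Take $\xi$ and $r$ as in (∗), and a bad constraint $b=(e,a,a')$. We claim that some $r'$ agrees with $r$ on $\operatorname{supp}\xi$ and has $b$ outside the image of $\sigma_{r'}$.

If $b$ is outside the image of $\sigma_r$, take $r'=r$. Otherwise the colours of $r$ violate $e$, so an end $w$ of $e$ lies outside $\operatorname{supp}\xi$. Change $r$ at $w$, which is possible since $|R_w|\ge2$.

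Now $\rho_b\circ\sigma_{r'}^\varphi=\sigma_{r'}^\varphi$, so $L(\rho_b)$ fixes $\xi(r')$. By Lemma 4.1(1), $\xi(r')=\xi(r)$. ∎

**Lemma 5.4.** *If $\varphi$ is a No instance, then (∗) fails.*

*Proof.* The instance $Y$ has an $A$-solution. Give each variable of $\Gamma\cdot R$ its colour. This extends over the wire of a bad constraint because that wire is open. It extends over any other wire because that wire is closed and its terminals receive equal values. So there is a morphism $g\colon L(Y)\to A'$.

Suppose that (∗) holds, and regard $L(Y)$ as a subcopresheaf of $L(Z)$. Let $\xi$ be an element of $F(\Gamma)$ of sort $t$, with support $U$. Define
$$g_\xi\colon\mathrm{Sol}(U)\to A'(t),\qquad g_\xi(\lambda)=g(\xi(r)),$$
where $r$ is any tuple with $r_w=(\lambda_w,1)$ for $w\in U$. The value exists by (∗), and it does not depend on the choice of $r$ by Lemma 4.1(1).

By Lemma 4.1(3), $U$ is small. Lemma 3.4 therefore supplies $m_U\colon A'^{\mathrm{Sol}(U)}\to B'$, and we put
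$$\beta(\xi)=m_U(g_\xi)\in B'(t).$$

We check that $\beta$ is natural. Let $h\colon t\to t'$, and let $U'\subseteq U$ be the support of $h\xi$. A tuple $r$ chosen for $\lambda$ is also a valid choice for $\lambda|_{U'}$. Hence $A'(h)\circ g_\xi=g_{h\xi}\circ\mathrm{res}$, where $\mathrm{res}\colon\mathrm{Sol}(U)\to\mathrm{Sol}(U')$ is restriction. It follows that
$$B'(h)(\beta(\xi))=m_U(A'(h)\circ g_\xi)=m_U(g_{h\xi}\circ\mathrm{res})=m_{U'}(g_{h\xi})=\beta(h\xi).$$

Thus $L(\Gamma^\varphi)\to B'$, and so $\Gamma^\varphi$ has a $B$-solution. All its wires are closed, so this gives a $B$-solution of $\Gamma$, and hence of $D$. This is a contradiction. ∎

This completes the proof of Proposition 5.2.

## 6 Classifying functorial reductions

### 6.1 Switches from equalities

*Proof of Theorem 1.3.* One direction is Proposition 3.3. For the other, let $\Pi$ ask whether two distinct vertices $x,y$ of an undirected graph $\varphi$ are disconnected. Parity reduces to $\Pi$, so $\Pi$ is not in AC⁰ [Ajt83, FSS84].

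Let $W_s^0$ consist of $x$ and $y$, each with an identity loop. Obtain $W_s^\varphi$ by adding the other vertices of $\varphi$ as variables of sort $s$, and its edges as identity constraints. If $x$ and $y$ are connected, this wire is closed. Otherwise it retracts onto $W_s^0$: send the component of $x$ to $x$, and everything else to $y$. So every sort has a switch for $\Pi$.

Suppose that the reduction exists and the natural transformation does not. Lemma 3.2 then gives an instance $D$ as in Proposition 5.2, which applies to our target by Remark 2.1. This puts $\Pi$ in AC⁰, a contradiction. ∎

### 6.2 Switches from essential coordinates

Let $M\colon\mathsf{Fin}\to\mathsf{Fin}$ and $m\in M(N)$. For $a\in N$, consider two maps $N\to N\sqcup\{a'\}$: the inclusion, and the map that moves $a$ to $a'$ and fixes the rest. The coordinate $a$ is *essential* if these maps send $m$ to different elements. Changing one value at a time shows that
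$$f|_{\operatorname{ess}m}=f'|_{\operatorname{ess}m}\ \Longrightarrow\ M(f)(m)=M(f')(m),\tag{6.1}$$
and consequently
$$\operatorname{ess}M(f)(m)\subseteq f(\operatorname{ess}m).\tag{6.2}$$
The functor $M$ has *bounded essential arity* if the sizes of the sets $\operatorname{ess}m$ are bounded.

**Definition 6.1.** The functor $\partial M\colon\mathsf{Fin}\to\mathsf{Set}$ is given by
$$\partial M(P)=\coprod_{q\ge0}\big\{m\in M([q]\sqcup P):\ *\text{ is essential for the image of }m\text{ in }M([q]\sqcup\{*\})\big\}.$$
Let $\Pi_d(M)$ be the following promise problem on label covers with sets among $[0],\dots,[d]$. Its Yes instances are the solvable ones, and its No instances are those with no $\partial M$-solution.

**Theorem 6.2.** *Let $(A,B)$ and $(A',B')$ be any templates, and let $M\colon\mathsf{Fin}\to\mathsf{Fin}$ be equivalent to $\operatorname{Ran}_AB$. Let $L$ be a functorial reduction from $\mathrm{PCSP}_{hom}(A,B)$ to $\mathrm{PCSP}_{hom}(A',B')$ of size $O(n^c)$, where $c<k+1$. Then at least one of the following holds:*

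1. *$\operatorname{lvl}_kM'\to\operatorname{Ran}_AB$;*
2. *for every $d$, the problem $\Pi_d(M)$ is decidable in log-space with a fixed number of non-adaptive evaluations of $L$.*

*Proof.* Assume that (1) fails, and fix $d$.

*The wires.* Let $N$ be a finite set, let $\Delta\subseteq N^2$ be the diagonal, and let $\psi$ be a label cover with sets $P_i$. Define a label cover $G_N(\psi)$ with:

- terminals $x,y$ with set $N$;
- a variable $z$ with set $N^2$, and the two projections $z\to x$ and $z\to y$;
- for each variable $i$ of $\psi$, a variable with set $K_i=\Delta\sqcup\big((N^2\setminus\Delta)\times P_i\big)$, and the constraint $i\to z$ that forgets the $P_i$-coordinate;
- for each constraint $f\colon i\to i'$ of $\psi$, the constraint $\mathrm{id}\sqcup(\mathrm{id}\times f)\colon i\to i'$.

Let $\Omega$ be the label cover with a variable $(P,p)$, labelled $P$, for each $P\in\{[0],\dots,[d]\}$ and $p\in P$. It has a constraint $(P,p)\to(Q,f(p))$ for every map $f\colon P\to Q$ between these sets. Then $\Omega$ is solvable, and every solution of an input $\varphi$ gives a morphism $\varphi\to\Omega$. Put
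$$W_N^0=G_N(\Omega),\qquad W_N^\varphi=G_N(\Omega\sqcup\varphi).$$

*They form a switch for $\Pi_d(M)$ with respect to $(\mathrm{id},M)$.* A diagonal pair extends to a solution of any $G_N(\psi)$, by assigning that pair to $z$ and to all $i$. An off-diagonal pair extends whenever $\psi$ is solvable. So $W_N^0$ is open. If $\varphi$ is solvable, the retraction $\Omega\sqcup\varphi\to\Omega$ induces a retraction of $W_N^\varphi$ onto $W_N^0$.

Now suppose that an $M$-solution $m$ of $W_N^\varphi$ has $m_x\ne m_y$. The two projections agree on $\Delta$, so by (6.1) the element $m_z$ has an essential coordinate $\pi\notin\Delta$. For each variable $i$ of $\varphi$, consider the map
$$K_i\to(N^2\setminus\{\pi\})\sqcup P_i$$
that sends $(\pi,p)$ to $p$ and every other element to its image in $N^2$. These maps commute with the constraints of $\varphi$, and collapsing $P_i$ to $\pi$ recovers the constraint $i\to z$. Hence the images of the $m_i$ form a $\partial M$-solution of $\varphi$. So $W_N^\varphi$ is closed for every No instance $\varphi$.

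*Applying Proposition 5.2.* By Lemma 3.2, there is an instance $D$ with no $B$-solution such that, for $E=AD$, the power $E^{(k)}$ has an $M'$-solution. Since $MA\to B$, the label cover $E$ has no $M$-solution.

Let $\iota\colon\mathcal E\hookrightarrow\mathsf{Fin}$ be a finite full subcategory containing the sets of $E$ and all sets used by their switches. The pair $(\iota,M\iota)$ is a template because $\mathrm{id}\to M$. By (F3) and $\operatorname{Ran}_AB\to M$, the functor $L\circ\Theta_A$ reduces $\mathrm{PCSP}_{sat}(\iota,M\iota)$ to $\mathrm{PCSP}_{hom}(A',B')$. Its size is $O(n^c)$. Apply Proposition 5.2 to this functor and the instance $E$. As $\Theta_A$ is computable in log-space, we obtain (2). ∎

*Proof of Theorem 1.2.* Proposition 3.3 gives (3)⇒(2), and (2)⇒(1) is immediate. For (1)⇒(3), let $M$ be equivalent to $\operatorname{Ran}_AB$ and have essential arity at most $\ell$, where $\ell\ge1$. By Theorem 6.2, it suffices to show that some $\Pi_d(M)$ is NP-hard. We use the decoding by essential coordinates from [AGH17, BBKO21].

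Given a $\partial M$-solution $(m_i)$ of a label cover with sets $P_i$, put $I_i=P_i\cap\operatorname{ess}m_i$. Then $|I_i|\le\ell$. By (6.2), each $I_i$ is non-empty, and $I_{i'}\subseteq f(I_i)$ for every constraint $f\colon i\to i'$. Independent uniform choices from the sets $I_i$ therefore satisfy each constraint between distinct variables with probability at least $\ell^{-2}$.

By the PCP theorem and parallel repetition [AS98, ALM+98, Raz98], there is a $d$ for which it is NP-hard to distinguish solvable bipartite label covers with sets of size at most $d$ from those in which every assignment satisfies less than an $\ell^{-2}$ fraction of the constraints. The latter have no $\partial M$-solution, so $\Pi_d(M)$ is NP-hard. (For $M=\mathrm{id}$ we have $\ell=1$, and the PCP theorem is not needed.)

The last sentence of the theorem follows from Lemma 3.2 and [HJO26, Theorem 5.1]. ∎

### 6.3 Consequences

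For sources without a promise, the picture is complete.

**Corollary 6.3.** *Assume* P ≠ NP, *and let $\mathrm{PCSP}_{hom}(A',B')$ have a No instance. There is a polynomial-time functorial reduction from $\mathrm{CSP}_{hom}(A)$ to this problem if and only if $\operatorname{Ran}_AA\not\to\mathrm{id}$, or $\operatorname{lvl}_kM'\to\mathrm{id}$ for some $k$.*

*Proof.* If $\operatorname{Ran}_AA\not\to\mathrm{id}$, then the source is in P by the Bulatov–Zhuk theorem [Bul17, Zhu20], in the form of [HJO26, Theorem 1.3]. Example 2.2 then gives a reduction. Otherwise $\operatorname{Ran}_AA$ is equivalent to $\mathrm{id}$. Polynomial-time functors have polynomial size, so Theorem 1.2 applies. ∎

**Corollary 6.4.** *Let the source be Horn-3SAT, or the solvability of linear equations with three unknowns each over $\mathbb Z_p$, with $p$ prime. Assume that it is not decidable in log-space. Then a log-space functorial reduction to $\mathrm{PCSP}_{hom}(A',B')$ of size $O(n^c)$, for some $c<k+1$, exists if and only if $\operatorname{lvl}_kM'\to\operatorname{Ran}_AA$.*

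*Proof.* Let $M=\operatorname{Ran}_AA$. For Horn-3SAT, $M(N)$ consists of the non-empty subsets of $N$, and the essential coordinates of a subset are its members. Intersecting with $P$ gives $\partial M\to M$.

For linear equations, $M(N)$ consists of the vectors in $\mathbb Z_p^N$ with sum $1$, and the essential coordinates are the non-zero ones. Restricting to $P$ and dividing by the sum over $P$ gives $\partial M\to M$.

In both cases, $X\mapsto A\operatorname{gr}X$ reduces the source to $\Pi_d(M)$ for a suitable $d$. Now apply Theorem 6.2 and Proposition 3.3. ∎

Finally, no fixed level suffices. In $(2+1/g)$-SAT, clauses have $2g+1$ literals. The task is to distinguish formulas in which $g$ literals of every clause can be made true from unsatisfiable formulas. This problem is NP-hard [AGH17], and by [BK22, DO24] its hardness is witnessed by a polynomial-time functor.

**Corollary 6.5.** *Assume* P ≠ NP, *and let $2g\ge27^k$ with $k\ge1$. If a polynomial-time functor of size $O(n^c)$ reduces an NP-complete finite-template CSP to $(2+1/g)$-SAT, then $c\ge k+1$.*

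*Proof.* By Theorem 1.2 and Lemma 3.2, it is enough to find an unsolvable label cover $E$ such that $E^{(k)}$ has an $M'$-solution.

Put $q=27^k$, and let $Q(N)$ be the set of probability distributions on $N$ with values in $\frac1q\mathbb Z$. As $q$ is odd, each such distribution defines a weighted majority function that commutes with negation.

This function is a polymorphism. Suppose that its arguments each make $g$ literals of a clause true, while its output makes none true. Counting true literals with weights gives
$$gq\le(2g+1)(q-1)/2,$$
that is, $q\ge2g+1$, which is false. Hence $Q\to M'$.

Linear equations over $\mathbb Z_3$ with three unknowns each do not have bounded width [FV98]. So there is an unsolvable system with non-empty sets $H_U$ of partial solutions, indexed by the sets $U$ of at most $3k$ unknowns, such that $H_U$ restricts onto $H_{U'}$ whenever $U'\subseteq U$. The affine hulls of the $H_U$ have the same properties. The uniform distributions on these hulls are compatible with restriction and take values in $\frac1q\mathbb Z$.

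Let $E$ have a variable for each unknown, with set $\mathbb Z_3$, and a variable for each equation, with its set of solutions. The constraints are the projections from equations to their unknowns, so $E$ is unsolvable. A tuple of at most $k$ variables of $E$ involves at most $3k$ unknowns. The distributions above therefore induce a $Q$-solution of $E^{(k)}$, and hence an $M'$-solution. ∎

## 7 Conclusion

Under the hypotheses of Theorems 1.2 and 1.3, the existence of a functorial reduction with a given exponent $c\ge1$ depends only on $\lfloor c\rfloor$ and the two Kan extensions. Two cases remain open.

**Other promise sources.** For a general promise template, Theorem 6.2 classifies polynomial-time functors only when some $\Pi_d(M)$ is outside P. We do not know a classification for the remaining templates, where a functor may profit from solving part of its input.

**Monotone maps.** Supports and retractions both rely on the preservation of composition. Our results therefore address the question of [HJO26, Section 7] only for adjoints between homomorphism preorders that come from efficiently computable functors.

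**Question 7.1.** Does Theorem 1.2 remain true if the reduction in (1) is only required to preserve the existence of homomorphisms?
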